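# A Counting Proof of the Stability and Convergence Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Jin and Yu (2018) showed that a learning algorithm cannot be both very stable and very accurate on its training sample. For convex $\beta$-smooth losses on a domain of diameter $R$, uniform stability plus optimization error is at least the minimax excess risk, which is at least a constant times $\beta R^2/\sqrt n$. We give a short, self-contained proof of this theorem. The statistical lower bound comes from counting sign sequences and from the inequality $(1-x)^j\ge 1-jx$. It needs no reduction to testing, no divergence between distributions, and no moment or tail estimate. The same count proves the strongly convex version. Both results hold in every dimension, for every sample size and for randomized algorithms, with better constants than the original ones.

## 1 Introduction

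An iterative learning algorithm is judged by how well it minimizes the empirical risk and by how well its output generalizes. Convergence analysis addresses the first question, and uniform stability addresses the second. The main theorem of Chen, Jin and Yu (2018, Theorem 7) ties them together: at every iteration,

$$
\text{stability}+\text{optimization error}\;\ge\;\text{minimax excess risk}\;\ge\;\frac{\beta R^2}{C\sqrt n}.
$$

The first inequality is a short symmetry argument, and the work lies in the second. Its usual proof takes two coins with opposite biases of order $1/\sqrt n$ and turns an estimator into a test between them. It then bounds the testing error through total variation and Kullback–Leibler (KL) divergence. How much of this is needed?

This paper shows that all of these tools can be dropped if **one of the two coins is fair**. Let the other coin take the values $\pm1$ with probabilities $(1\pm\delta)/2$, where $\delta=1/\sqrt n$. At least half of all sequences of $n$ signs have no more minuses than pluses. In such a sequence, pair each minus with a plus. Passing from the fair coin to the biased one multiplies the probability of a pair by $1-1/n$, and increases that of an unpaired plus. There are at most $n/2$ pairs, so the sequence keeps at least half of its probability. It remains to choose a linear loss whose risk slopes one way under the fair coin and the other way under the biased coin. On each of these sequences, every output is bad for one of the coins.

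### 1.1 Related work

**Algorithmic stability.** Uniform stability and the replace-one argument are due to Bousquet and Elisseeff (2002). For randomized algorithms we use the definition in Hardt, Recht and Singer (2016). The trade-off, its corollary and the route to its first inequality are those of Chen, Jin and Yu (2018). We include these short arguments so that no step rests on a citation. Shen et al. (2019) extended the trade-off to pairwise losses. Attia and Koren (2022) constructed algorithms that nearly attain it, and remarked that it accommodates a Lipschitz assumption.

**Lower bounds on excess risk.** The rate $1/\sqrt n$ is classical (Nemirovsky and Yudin, 1983), as are linear hard instances and the comparison of two distributions (Le Cam, 1986). Agarwal et al. (2012) measure the separation of two problems by the sum of their excess risks, and so do we. The shortest earlier proof we know is Lemma 3 of Cheng, Levy and Duchi, which treats Lipschitz convex losses on an interval by testing and Pinsker's inequality.

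Closest in method are arguments that bound a likelihood ratio on an event of substantial probability (Mannor and Tsitsiklis, 2004; Tsybakov, 2009, Chapter 2). Our count belongs to this family, and the pairing $(1+\delta)(1-\delta)=1-\delta^2$ is familiar from the Bhattacharyya bound. Our contribution is to arrange the instance so that the event is half of the cube and its probability needs no estimate. We do not know an earlier proof of the trade-off along these lines, although the observation about coins is elementary enough that it may be folklore.

### 1.2 Organization of the paper

Section 2 fixes notation. Section 3 states the trade-off in both settings. Section 4 compares the argument with earlier ones. Appendix A contains the complete proofs.

## 2 Preliminaries

### 2.1 Excess risk and optimization error

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $P$ on a space $\mathcal Z$ with at least two points. For a loss $l(\theta;z)$ with parameter $\theta\in\Omega$, the population risk, empirical risk and excess risk are

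$$
F_P(\theta)=\mathbb E_{z\sim P}\,l(\theta;z),\qquad
F_S(\theta)=\frac1n\sum_{i=1}^n l(\theta;z_i),\qquad
\Delta_P(\theta)=F_P(\theta)-\inf_\Omega F_P .
$$

As usual, these expectations and those below are assumed to be well defined. An estimator is a possibly randomized map $S\mapsto\tilde\theta_S\in\Omega$. It may depend on $l$ and $n$, but not on $P$. The minimax excess risk of $l$ is

$$
\mathcal M_n(l)=\inf_{\tilde\theta}\,\sup_P\,\mathbb E\,\Delta_P(\tilde\theta_S).
$$

Write $\hat\theta_S\in\Omega$ for the output of a given algorithm at iteration $T$. Its optimization error over a class $\mathcal L$ of losses is

$$
\mathcal E_{\rm opt}(T,n,\mathcal L)=\sup_{l\in\mathcal L}\,\sup_P\,\mathbb E\Big[F_S(\hat\theta_S)-\inf_\Omega F_S\Big].
$$

### 2.2 Algorithmic stability

The uniform stability of the algorithm over $\mathcal L$ is

$$
\mathcal E_{\rm stab}(T,n,\mathcal L)=\sup_{l\in\mathcal L}\,\sup_{S,S',z}\big|l(\hat\theta_S;z)-l(\hat\theta_{S'};z)\big|,
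$$

where $S$ and $S'$ differ in at most one entry. For a randomized algorithm, each of the two losses is first averaged over the algorithm's internal randomness.

### 2.3 Convex optimization settings

Throughout, $\Omega\subset\mathbb R^d$ is an arbitrary convex set of diameter $R\in(0,\infty)$, and $0<\alpha\le\beta$. The class $\mathcal L_{\rm c}$ consists of the losses for which every $l(\cdot;z)$ is convex with a $\beta$-Lipschitz gradient. The class $\mathcal L_{\rm sc}$ requires in addition that $l(\cdot;z)-\frac\alpha2\|\cdot\|^2$ be convex. Norms are Euclidean.

## 3 Trade-off between stability and convergence rate

### 3.1 Trade-off in the convex smooth setting

**Theorem 1.** *For every algorithm, every iteration $T$ and every $n\ge1$,*

$$
\mathcal E_{\rm stab}(T,n,\mathcal L_{\rm c})+\mathcal E_{\rm opt}(T,n,\mathcal L_{\rm c})
\;\ge\;\sup_{l\in\mathcal L_{\rm c}}\mathcal M_n(l)\;\ge\;\frac{\beta R^2}{24\sqrt n}.
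$$

*The same holds with $\mathcal L_{\rm c}$ replaced by its subclass of $\beta R$-Lipschitz losses.*

This is Theorem 7 of Chen, Jin and Yu, whose proof ends with the constant $256\sqrt6$ in place of $24$. They leave the loss implicit in the middle term. As in their Appendix A.1, the first inequality holds for every loss in the class, and the second for a suitably chosen one.

The Lipschitz assertion is the stronger one. Without it, one could inflate the lower bound by scaling up a linear loss. The value $\beta R$ is the Lipschitz constant used in the applications in their Section 4.2.

Their Corollary 8, which turns a stability bound into a convergence lower bound, follows.

**Corollary 2.** *Let $\mathcal L$ be either class in Theorem 1, and suppose that $\mathcal E_{\rm stab}(T,n,\mathcal L)\le s(T)/n$ for all $n$. If $s(T)\ge\beta R^2/48$, then*

$$
\mathcal E_{\rm opt}(T,n_0,\mathcal L)\ge\frac{\beta^2R^4}{3456\,s(T)}
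\qquad\text{for}\qquad
n_0=\left\lceil\Big(\frac{48\,s(T)}{\beta R^2}\Big)^2\right\rceil .
$$

*In particular, this holds for all large $T$ when $s(T)\to\infty$.*

The sample size $n_0$ depends on $T$, as it does in the original proof. Theorem 1 is proved in Appendix A.1 and Corollary 2 in Appendix A.2.

### 3.2 Trade-off in the strongly convex smooth setting

**Theorem 3.** *For every algorithm, every iteration $T$ and every $n\ge1$,*

$$
\mathcal E_{\rm stab}(T,n,\mathcal L_{\rm sc})+\mathcal E_{\rm opt}(T,n,\mathcal L_{\rm sc})
\;\ge\;\sup_{l\in\mathcal L_{\rm sc}}\mathcal M_n(l)\;\ge\;\frac{\beta R^2}{128\,n}.
$$

*The same holds with $\mathcal L_{\rm sc}$ replaced by its subclass of $\beta R$-Lipschitz losses.*

This is Theorem 9 of Chen, Jin and Yu, with $128$ in place of $192$. The proof, in Appendix A.3, changes only the loss.

## 4 Discussions

### 4.1 What the proof removes

Every two-distribution argument must separate two risks and show that the two sample laws overlap. Earlier methods obtain the overlap as follows.

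| Method | What the overlap requires |
|---|---|
| KL divergence (Chen, Jin and Yu; Cheng, Levy and Duchi) | The identity between testing error and total variation, Pinsker's inequality, additivity of KL, and a logarithmic estimate |
| Hellinger or $\chi^2$ divergence (Tsybakov, Chapter 2) | A moment of the likelihood ratio, its product formula, and an inequality converting it into overlap |
| Likelihood ratio on a typical event (Mannor and Tsitsiklis) | A concentration inequality, and an estimate of the ratio on that event |
| Analysis of the best test (Anthony and Bartlett, Chapter 5) | Optimality of the majority vote, and a lower bound on a binomial tail |
| This paper | The symmetry $S\mapsto -S$, and $(1-1/n)^j\ge1-j/n$ |

The saving comes from the choice of coins. With opposite biases, the likelihood ratio is also easy to bound on half of the cube. However, the probability of that half under the opposing coin is exactly the binomial tail that one is trying to estimate. Under a fair coin it is at least $1/2$ by symmetry. The only cost is that the two means are now $0$ and $\delta$, so the slope of the loss must be centered at $\delta/2$. We have not optimized constants, and that of Cheng, Levy and Duchi is slightly better after rescaling.

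### 4.2 The choice of loss

A linear loss also removes the need to locate the minimizer of a piecewise defined risk, and it avoids a slip in the original proof. The loss printed in Appendix A.1 of Chen, Jin and Yu equals $\beta t^2/2$ for $|t|\le r/2$ and $\beta r|t|/4$ otherwise, where $t$ is a shifted coordinate. Its slope drops from $\beta r/2$ to $\beta r/4$ at $t=r/2$, so as printed it is neither convex nor smooth. A Huber function was presumably intended.

Our loss (3) below depends on $n$, which the theorem permits. If $\mathcal Z=[-1,1]$, this dependence can be moved into the data. Observing $y=(2z-\delta)/3$ instead of $z$ shows that the single loss $\beta R\,y\langle e,\theta\rangle$ is hard for every $n$.

## Appendix A. Proof of Main Results

### A.1 Proof of Theorem 1

**The first inequality.** Fix any class $\mathcal L$, a loss $l\in\mathcal L$ and a distribution $P$. Draw $z'\sim P$ independently of $S$, and let $S^i$ be $S$ with $z_i$ replaced by $z'$. The pairs $(S,z')$ and $(S^i,z_i)$ have the same law, so

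$$
\mathbb E\,F_P(\hat\theta_S)=\mathbb E\,l(\hat\theta_S;z')=\mathbb E\,l(\hat\theta_{S^i};z_i)\le\mathbb E\,l(\hat\theta_S;z_i)+\mathcal E_{\rm stab}.
$$

Averaging over $i$ and using $\mathbb E\inf_\Omega F_S\le\inf_\Omega\mathbb E F_S=\inf_\Omega F_P$ gives

$$
\mathbb E\,F_P(\hat\theta_S)\le\mathbb E\,F_S(\hat\theta_S)+\mathcal E_{\rm stab}\le\inf_\Omega F_P+\mathcal E_{\rm opt}+\mathcal E_{\rm stab}.
$$

Since $P$ is arbitrary and $\hat\theta$ is an estimator,

$$
\mathcal M_n(l)\le\mathcal E_{\rm stab}(T,n,\mathcal L)+\mathcal E_{\rm opt}(T,n,\mathcal L).\tag{1}
$$

**The second inequality.** Name two points of $\mathcal Z$ as $+1$ and $-1$. We define losses on these two points and give any other point the loss of $+1$. Put $\delta=1/\sqrt n$ and

$$
P_0(\pm1)=\frac12,\qquad P_1(\pm1)=\frac{1\pm\delta}{2}.
$$

These coins have means $0$ and $\delta$. Write $\Delta_0,\Delta_1$ for their excess risks.

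**Lemma 4.** *If $\Delta_0(\theta)+\Delta_1(\theta)\ge g>0$ for all $\theta\in\Omega$, then $\mathcal M_n(l)\ge g/8$.*

*Proof.* Let $H$ be the set of $S\in\{\pm1\}^n$ with at most $n/2$ minus signs. For every $S$, at least one of $S$ and $-S$ lies in $H$, so $|H|\ge2^{n-1}$. If $S\in H$ has $j$ minus signs, Bernoulli's inequality gives

$$
P_1^n(S)=2^{-n}(1+\delta)^{n-2j}(1-\delta^2)^j\ge2^{-n}\Big(1-\frac jn\Big)\ge2^{-n-1}.\tag{2}
$$

Also $P_0^n(S)=2^{-n}\ge2^{-n-1}$. Excess risks are nonnegative, so every estimator satisfies

$$
\mathbb E_{P_0^n}\Delta_0(\tilde\theta_S)+\mathbb E_{P_1^n}\Delta_1(\tilde\theta_S)
\ge2^{-n-1}\sum_{S\in H}\big[\Delta_0(\tilde\theta_S)+\Delta_1(\tilde\theta_S)\big]\ge\frac g4 .
$$

For a randomized estimator, each bracket is averaged over the internal randomness and is still at least $g$. One of the two terms on the left is therefore at least $g/8$. ∎

Translate $\Omega$ so that a diameter of its closure has endpoints $\pm\frac R2e$, with $\|e\|=1$. No two points of the closure are more than $R$ apart, so $\langle e,\theta\rangle$ has infimum $-R/2$ and supremum $R/2$ on $\Omega$. Take

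$$
l(\theta;z)=\frac{\beta R}{3}\,(2z-\delta)\,\langle e,\theta\rangle.\tag{3}
$$

This loss is linear in $\theta$, hence convex and $\beta$-smooth. It is $\beta R$-Lipschitz because $|2z-\delta|\le3$. With $c=\beta R\delta/3$, its population risks under $P_0$ and $P_1$ are $-c\langle e,\theta\rangle$ and $c\langle e,\theta\rangle$. They sum to zero and each has infimum $-cR/2$. Hence

$$
\Delta_0(\theta)+\Delta_1(\theta)=cR=\frac{\beta R^2}{3\sqrt n}\qquad\text{for all }\theta\in\Omega,
$$

and Lemma 4 gives $\mathcal M_n(l)\ge\beta R^2/(24\sqrt n)$. ∎

### A.2 Proof of Corollary 2

Put $a=\beta R^2/24$ and $y=2s(T)/a\ge1$. Then $n_0=\lceil y^2\rceil$ satisfies $y\le\sqrt{n_0}\le\sqrt2\,y$. By Theorem 1,

$$
\mathcal E_{\rm opt}(T,n_0,\mathcal L)\ge\frac a{\sqrt{n_0}}-\frac{ay}{2n_0}\ge\frac a{2\sqrt{n_0}}\ge\frac a{3y}=\frac{\beta^2R^4}{3456\,s(T)}.\qquad∎
$$

### A.3 Proof of Theorem 3

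The first inequality is (1). For the second, keep the coins and coordinates of Appendix A.1, put $u=\frac R2e$, and take

$$
l(\theta;z)=\frac\beta2\,\|\theta-zu\|^2 .
$$

Its Hessian is $\beta I$, so $l\in\mathcal L_{\rm sc}$. Its gradient has norm at most $\beta R$ on $\Omega$, because $\pm u$ lie in the closure of $\Omega$.

Under a coin with mean $\mu$, the population risk is $\frac\beta2\|\theta-\mu u\|^2$ plus a constant, and $\mu u$ lies in the closure of $\Omega$. Therefore

$$
\Delta_0(\theta)+\Delta_1(\theta)=\frac\beta2\big(\|\theta\|^2+\|\theta-\delta u\|^2\big)
=\beta\Big\|\theta-\frac{\delta u}2\Big\|^2+\frac{\beta\delta^2\|u\|^2}{4}\ge\frac{\beta R^2}{16\,n}.
$$

Lemma 4 gives $\mathcal M_n(l)\ge\beta R^2/(128\,n)$. ∎
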